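# What Masked Contrastive Alignment Identifies: A Phase Diagram for the SmartCLIP Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

SmartCLIP lets each caption select the coordinates of the image embedding with which it is compared. Its identification theorem concerns an idealized objective with invertible encoders, exact alignment and a known latent dimension. That leaves open whether the masked cosine InfoNCE loss used in training recovers concepts.

We answer this question in the large-batch limit, for $n$ locally dependent binary concepts and captions that mention about $k\ll n$ of them. The encoders are arbitrary measurable maps of width $D$. For equally prevalent concepts, we compute the optimal loss to leading order at every temperature. If $n\le D\ll n^2/k$ and the inverse temperature is below an explicit critical value, every near-minimizer recovers almost every concept as the sign of a coordinate. No sparsity penalty is needed, and the error is linear in the excess loss. Both upper limits are sharp. Past the critical inverse temperature, identification fails. At larger widths, the loss forces coordinates to encode conjunctions of exactly $\lfloor\log(D/k)/\log(n/k)\rfloor$ concepts. We also determine which concepts survive when prevalences differ, and give two modifications that remove the limits on temperature and width.

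## 1. Introduction

CLIP [1] trains an image encoder and a text encoder to distinguish matched pairs from mismatched ones. A caption describes only part of its image, so matching whole embeddings can discard or mix visual concepts. Xie et al. [2] address this with SmartCLIP, in which the caption masks the image embedding before the cosine is taken. They show that an idealized form of masked alignment identifies the concept blocks mentioned by captions, together with their unions and intersections.

The idealization assumes away what the negative pairs are supposed to achieve. The encoders are required to be invertible and perfectly aligned, and the embedding has the true latent dimension. The resulting theorem therefore says nothing about width, temperature or imperfect optimization. It also does not explain one of the observations motivating SmartCLIP, that long captions encourage entanglement.

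We study the training loss itself. Write the inverse temperature as $\beta=bk$. For equally prevalent concepts, and explicit constants $b_r$, the results are as follows.

| Width | $b<b_r$ | $b>b_r$ |
|---|---|---|
| $n\ll D\ll n^2/k$ $(r=1)$ | Signs of coordinates identify individual concepts | Identification fails |
| $k(n/k)^r\ll D\ll k(n/k)^{r+1}$, $r\ge2$ | Signs of the coordinates in use are conjunctions of exactly $r$ concepts | Identification fails |

Our contributions are:

i. We prove that the masked contrastive loss identifies individual concepts, with a stability bound and without assuming smoothness, invertibility or alignment of the encoders.

ii. We locate the limits of this guarantee and describe the entangled representations selected at larger widths. This shows how longer captions can cause entanglement at the global optimum.

iii. We find a prevalence cutoff that determines which concepts must be preserved. We also show that sign-valued embeddings remove the temperature limit, and that charging for coordinates in use removes the width limit.

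## 2. Related Work

**Vision-language models.** Text-conditioned masking has been extended to video [3] and to sparse autoencoder features [4]. The analysis in [3] also works in the limit of exact masked alignment. Uselis et al. [5] derive linear, orthogonal concept structure from requirements on compositional generalization. Their conclusion is invariant under rotations, whereas ours concerns individual coordinates. Composed features have been observed in sparse autoencoders [6], and suppressed features in contrastive learning [7].

**Latent variable identification.** Multi-view results identify shared blocks through alignment combined with invertibility or maximal entropy [8–11]. Cai et al. [11] note that this surrogate and the contrastive loss need not have the same minimizers. Sparsity gives coordinate-wise identification with linear predictors [12], or with linear and certain piecewise linear mixtures [13]. Joshi et al. [14] point out that identification theory usually assumes matched dimensions.

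For InfoNCE itself, [15, 16] prove identification when the similarity matches a distance-based model of positive pairs. Gui et al. [17] prove adaptation to intrinsic dimension. Wen and Li [18] analyze gradient descent for shallow ReLU networks on sparse coding data. To our knowledge, no earlier work characterizes the minimizers of a caption-masked contrastive loss.

**Proof techniques.** Our approximation lemma follows the influence-and-hypercontractivity method of Friedgut [19]. Galicza and Pete [20] use the Efron–Stein decomposition to bound what a sparse random set of inputs reveals about a function. Bounding a decoding score through couplings with fixed marginals is familiar from mismatched decoding [21].

## 3. Problem Formulation

**Notations.** Limits are taken as $n\to\infty$, and $u\ll v$ means $u/v\to0$. We write $\mathrm{kl}(\theta,\pi)$ for the divergence between Bernoulli laws and $\operatorname{logit}\theta=\log\frac{\theta}{1-\theta}$. The symbol $\triangle$ denotes symmetric difference. Positive constants $c,C$ depend only on the fixed parameters. Error terms in bounds that hold for all models are uniform over models.

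**Data-generating processes.** Let $\xi=(\xi_\ell)$ be finitely many independent, finite-valued exogenous variables. Each concept $x\in[n]$ depends on a set $N_x$ of them. Concepts, images and captions are generated by

$$
z_x=g_x(\xi_{N_x})\in\{0,1\},\qquad \mathbf i=g_{\rm I}(\xi,\epsilon_{\rm I}),\qquad \mathbf t=g_{\rm T}(T,\epsilon_{\rm T}). \tag{1}
$$

The nuisance variables $\epsilon_{\rm I},\epsilon_{\rm T}$ have arbitrary laws and are independent of each other and of $(\xi,T)$.

The *prevalence* of $x$ is $\pi_x=\Pr(z_x=1)$. The set $T$ lists the mentioned concepts. Given $\xi$, each $x$ enters $T$ independently with probability $p_xz_x/\pi_x$, so that $\Pr(x\in T)=p_x$. Put $k=\sum_xp_x$ and $p=k/n$.

Two concepts $x,x'$ are *related* if some $N_y$ meets both $N_x$ and $N_{x'}$. Pairwise unrelated concepts are mutually independent.

**Goals.** We pursue the two goals of [2].

a. *Preservation:* determine which concepts the image embedding must retain.

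b. *Disentanglement:* determine whether its coordinates represent individual concepts.

**Examples.** Concepts such as "bear" and "fur" may share causes. A discrete causal model fits (1) by letting $N_x$ contain the noise variables of $x$ and its ancestors. Categorical latents fit by using one concept for each value. A caption never mentions an absent concept, so the joint law of concepts and masks does not have the full support required in [2].

## 4. Identification Theory

A *model* consists of measurable maps

$$
U=f_{\rm I}(\mathbf i)\in\mathbb R^D,\qquad V=f_{\rm T}(\mathbf t)\in\mathbb R^D,\qquad m=m(\mathbf t)\in\{0,1\}^D .
$$

We normalize $V$ to have norm one unless it is zero.

**Definition 4.1 (Identification).** A concept $x$ is *$\delta$-identified* if, for some coordinate $j$ and sign $\sigma$,

$$
\Pr\big(\{\sigma U_j>0\}\triangle\{z_x=1\}\big)\le\delta .
$$

For a caption $\mathbf t$, let $(U',z')$ come from an independent image, and put

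$$
\mathrm{err}_j(\mathbf t)=\min_A\Pr\big(\{V_jU'_j>0\}\triangle\{z'_A=\mathbf 1\}\mid\mathbf t\big).
$$

The minimum is over sets $A\subseteq T$ of $r$ pairwise unrelated concepts, and is $1$ if there are none. The *order-$r$ error* of the model is

$$
\mathcal E_r=1-\mathbb E\sum_jm_jV_j^2\,(1-\mathrm{err}_j).
$$

Thus $\mathcal E_r$ is small when almost all the weight of the text embedding lies on selected coordinates whose signs detect conjunctions of $r$ mentioned concepts.

**The learning objective.** Let $\mathrm{sim}(\mathbf i,\mathbf t)$ be the cosine between $U\odot m$ and $V$, taken to be zero if either vanishes. With primes denoting independent copies, put

$$
\begin{aligned}
J_{\rm T}&=\mathbb E\big[\beta\,\mathrm{sim}(\mathbf i,\mathbf t)-\log\mathbb E_{\mathbf i'}e^{\beta\,\mathrm{sim}(\mathbf i',\mathbf t)}\big],\\
J_{\rm I}&=\mathbb E\big[\beta\,\mathrm{sim}(\mathbf i,\mathbf t)-\log\mathbb E_{\mathbf t'}e^{\beta\,\mathrm{sim}(\mathbf i,\mathbf t')}\big],\\
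\mathcal L&=-J_{\rm I}-J_{\rm T}+\lambda\,\mathbb E\|m\|_1 .
\end{aligned}\tag{2}
$$

Up to scaling and an additive constant, this is the SmartCLIP training loss in the usual large-batch limit [22]. The *excess* of a model is $\varepsilon=(\mathcal L-\inf\mathcal L)/k$.

**Condition 4.2.** There are fixed $\alpha,\gamma,b>0$ and fixed integers $\Delta,r\ge1$ such that:

i. *[Readability]* $z$ is a function of $\mathbf i$, and $T$ is a function of $\mathbf t$.

ii. *[Local dependence]* Every value of every $\xi_\ell$ has probability at least $\alpha$. Each $N_x$ has at most $\Delta$ elements, and each $\ell$ lies in at most $\Delta$ of these sets.

iii. *[Partial captions]* $k\to\infty$, $k\le n^{1-\gamma}$, and $\alpha p\le p_x\le p/\alpha$.

iv. *[Scaling]* $\beta=bk$, $0\le\lambda\to0$, and $kp^{-r}\ll D\ll kp^{-r-1}$.

**Discussion.** The mutual information between an image and its caption is of order $k$, which makes $k$ the natural scale for $\beta$ and for the loss. The choice $\lambda=0$ is allowed. The integer $r$ records which range contains the width.

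Suppose that all concepts have the same prevalence $\pi$. Define

$$
b_r=\sup_{0\le\theta<1}\frac{\log(1/\pi)-\mathrm{kl}(\theta,\pi)}{1+\sqrt{1-\theta^r}},
$$

$$
\Psi_r=\min\Big\{\log\tfrac1\pi,\ \inf_{0\le\theta<1}\big[\mathrm{kl}(\theta,\pi)+b\big(1+\sqrt{1-\theta^r}\big)\big]\Big\}.
$$

Then $\frac12\log\frac1\pi\le b_r\le\log\frac1\pi$, and $\Psi_r<\log\frac1\pi$ exactly when $b<b_r$.

**Theorem 4.3 (Phase diagram).** *Assume (1) and Condition 4.2, with all prevalences equal to a fixed $\pi\in(0,1/2]$.*

*(a) For every $b>0$, $\ \inf\mathcal L=-2k\Psi_r+o(k)$.*

*(b) If $b<b_r$, every model satisfies*

$$
\mathcal E_r\le C\varepsilon+o(1).
$$

*If also $r=1$, then for each fixed $\delta\in(0,1)$, all but a fraction $C\varepsilon/\delta+o(1)$ of the concepts are $\delta$-identified.*

*(c) If $r\ge2$ or $b>b_r$, there are a constant $\delta_0>0$ and models with $\varepsilon\to0$ such that $\Pr(\phi(U_j)\ne z_x)\ge\delta_0$ for every coordinate $j$, concept $x$ and function $\phi$.*

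*For $r=1$, parts (a) and (b) hold whenever $n\le D\ll n^2/k$.*

**Concept preservation.** For $r=1$ and $b<b_1$, the loss forces almost every concept into the embedding. Any set $A$ of $\delta$-identified concepts can then be detected from their coordinates with error at most $|A|\delta$, however rarely captions mention them together.

For $b>b_r$, each contrastive term already reaches the mutual information to leading order. Distorting the coordinates then costs nothing, which is why identification fails.

**Concept disentanglement.** Without masks, the loss is invariant under a common rotation of the embeddings. Normalizing *after* masking breaks this symmetry, and part (b) shows that this alone suffices for disentanglement.

The width thresholds have a counting interpretation. A caption mentions a given $r$-set with probability of order $p^r$. A width of $D$ therefore offers it about $Dp^r$ usable conjunctions, and these become useful when they outnumber its $k$ concepts. The theorem says that no nonlinear encoder does better.

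In particular, the order of entanglement grows with caption length. At width $D=n^{3/2}$ and $b<\frac12\log\frac1\pi$, captions of lengths $n^{0.4}$, $n^{0.6}$ and $n^{0.8}$ force single concepts, pairs and triples, respectively.

**Theoretical contribution.** Invertibility, in [2], stands in for the negative pairs. Theorem 4.3 determines when negative pairs actually deliver identification, and shows that they can also force entanglement. The main difficulty is that $U$ may have arbitrary magnitudes and arbitrary dependence on the image. We bound the cosine using signs alone, then construct negative images on which each sign responds, on average, to at most $r$ mentioned concepts.

## 5. Extending the Range of Identification

**Sign-valued embeddings and unequal prevalences.** Call the problem *binary* if $U$ is restricted to $\{-1,1\}^D$, and *real* otherwise. The text embedding remains real in both cases, and excess is measured within the chosen class. Define

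$$
G(t)=2(1-t)\quad\text{(binary)},\qquad
G(t)=\big(1+\sqrt{1-t}\big)\mathbf 1[t<1]\quad\text{(real)}.
$$

Let the concepts have finitely many types $a\in[q]$, with fixed prevalences $\pi_a\in(0,1)$. Assume that $k^{-1}\sum_{x\text{ of type }a}p_x\to\omega_a>0$. For a probability distribution $\nu$ on $[q]^r$ and $\theta\in[0,1]^q$, put

$$
R(\theta)=\sum_a\omega_a\mathrm{kl}(\theta_a,\pi_a),\qquad
t_\nu(\theta)=\sum_{\mathbf a}\nu(\mathbf a)\prod_{l=1}^r\theta_{a_l},
$$

$$
F_\nu(\theta)=R(\theta)+bG(t_\nu(\theta)),\qquad \Psi_r=\max_\nu\min_\theta F_\nu(\theta). \tag{3}
$$

For the real problem with $q=1$, this agrees with the earlier definition. Let $\pi^*$ be the smallest solution of

$$
\sum_a\omega_a(\operatorname{logit}\pi^*-\operatorname{logit}\pi_a)_+=b\,|G'(\pi^*)|. \tag{4}
$$

**Theorem 5.1 (Which concepts are identified).** *Assume (1) and Condition 4.2. Consider either the binary problem with any $b>0$, or the real problem with all $\pi_a\le1/2$ and $b$ below a positive constant depending on $(\pi_a,\omega_a)_a$. Then $\inf\mathcal L=-2k\Psi_r+o(k)$, and every model satisfies $\mathcal E_r\le C\varepsilon+o(1)$.*

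*If $r=1$, then for fixed $\delta\in(0,1)$, all but $(C\varepsilon/\delta+o(1))n$ of the concepts with $\pi_x<\pi^*$ are $\delta$-identified. There are also models with $\varepsilon\to0$ whose image embedding is a function of those concepts alone.*

The loss thus preserves rare concepts and may discard common ones. In the binary problem $\pi^*\to1$ as $b\to\infty$, so a sufficiently large fixed $b$ identifies almost all concepts of every type.

**Charging for coordinates in use.** Call coordinate $j$ *live* if $\mathbb Em_j>0$.

**Corollary 5.2 (Arbitrary width).** *Add $\mu$ times the number of live coordinates to (2), where $p^2\ll\mu\ll p$. Replace the width condition by $D\gg n$. Then the identification conclusions for $r=1$ in Theorems 4.3(b) and 5.1 hold for all models with $\varepsilon\to0$.*

## 6. Conclusion and Limitation

The masked contrastive loss identifies individual concepts in an explicit range of widths and temperatures. At larger widths it selects conjunctions, whose order is determined by the width and the caption length.

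**Limitation.** The results are asymptotic and concern the population loss with unlimited negatives. They do not address training dynamics. Our concepts are discrete and locally dependent, so the theorem of [2], which allows continuous and arbitrarily dependent latents, is not a special case. We do not describe the minimizers on the phase boundaries or for $D\ll n$. Whether a fixed positive sparsity weight restores identification for real embeddings when $b>b_1$ remains open.

# Supplementary Material

## 7. Proofs of the Theorems

We prove both theorems together, in the notation of (3). **Step 1** solves the finite-dimensional problem. **Step 2** shows that a sparse random set of concepts affects the conditional mean of a bounded feature through only a few fixed concepts. **Step 3** uses this to construct negative images. **Step 4** bounds the contrastive terms for every model, and **Step 5** attains the bound. **Step 6** collects the conclusions.

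We use three standard facts.

- *Variational inequality.* For bounded $\phi$, we have $\log\mathbb E_Pe^\phi\ge\mathbb E_Q\phi-\mathrm{KL}(Q\|P)$.
- *Efron–Stein decomposition* [23, Chapter 8]. A function of $\xi$ is an orthogonal sum $h=\sum_Sh^S$, where $h^S$ depends only on $\xi_S$, and $\mathbb E[h\mid\xi_B]=\sum_{S\subseteq B}h^S$.
- *Hypercontractivity* [23, Chapter 10]. If $h^S=0$ for $|S|>d$ and all atoms have probability at least $\alpha$, then $\|h\|_s\le C(s,d,\alpha)\|h\|_2$ for $2<s<\infty$.

Steps 1–4 assume the hypotheses of Theorem 4.3(b) or Theorem 5.1.

### Step 1. The finite-dimensional problem

We claim that all minimizers of all $F_\nu$ lie in a box $\Theta=\prod_a[\pi_a,\bar\theta]$ with $\bar\theta<1$. In the real problem we can take $\bar\theta=0.61$.

Minimizers exist because $G$ is lower semicontinuous. They satisfy $\theta_a\ge\pi_a$ because $G$ is nonincreasing.

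In the binary problem,

$$
\partial_aF_\nu\ge\omega_a(\operatorname{logit}\theta_a-\operatorname{logit}\pi_a)-2br,
$$

which gives the claim. In the real case of Theorem 5.1, take $2b\le\min_a\omega_a\mathrm{kl}(0.61,\pi_a)$. Any $\theta$ with a coordinate above $0.61$ then has $F_\nu(\theta)>2b\ge F_\nu((\pi_a)_a)$.

It remains to treat $q=1$ and $b<b_r$. A minimizer has value below $\log(1/\pi)$, so it lies in $(0,1)$. Put $y=\sqrt{1-\theta^r}$ and $X=\operatorname{logit}\theta-\operatorname{logit}\pi$. Stationarity gives $X=br\theta^{r-1}/(2y)$, so $\theta>\pi$. Since $r\theta^{r-1}(1-\theta)\le y^2$ and $y\le1$,

$$
4(1-\theta)X\le2by\le b(1+y)<\log\tfrac1\pi-\mathrm{kl}(\theta,\pi)=(1-\theta)X+\log\tfrac1\theta .
$$

As $\pi\le1/2$, it follows that

$$
3\operatorname{logit}\theta<\frac{\log(1/\theta)}{1-\theta}.
$$

The left side increases in $\theta$ and the right side decreases. At $0.61$, the left side exceeds $1.34$ and the right side is below $1.27$. This proves the claim.

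On $\Theta$, the functions $F_\nu$ are uniformly Lipschitz and depend continuously on $\nu$. In particular, the maximum in (3) is attained.

For $r=1$ we also need a point $\theta^*\in\Theta$ such that

$$
F_\nu(\theta^*)\le\Psi_1\quad\text{for every }\nu. \tag{5}
$$

In Theorem 4.3(b), take any minimizer, which satisfies $\theta^*>\pi$. In Theorem 5.1, take

$$
\theta_a^*=\max(\pi^*,\pi_a),\qquad
\nu^*(a)\propto\omega_a(\operatorname{logit}\pi^*-\operatorname{logit}\pi_a)_+ .
$$

Equation (4) has a solution by the intermediate value theorem, and $\pi^*<0.61$ in the real case when $b$ is small. We have $t_{\nu^*}(\theta^*)=\pi^*$, and (4) gives $\nabla F_{\nu^*}(\theta^*)=0$.

In the binary case $F_{\nu^*}$ is convex. In the real case it is convex on $\Theta$ for small $b$, because $\nabla^2R\succeq4(\min_a\omega_a)I$. Hence $\theta^*$ minimizes $F_{\nu^*}$. Since $t_\nu(\theta^*)\ge\pi^*$ for every $\nu$, we also have $F_\nu(\theta^*)\le F_{\nu^*}(\theta^*)$. Thus $\nu^*$ is a maximizer in (3), and (5) holds.

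### Step 2. Approximation by finitely many concepts

For $A\subseteq[n]$, write $N(A)=\bigcup_{x\in A}N_x$ and $h_A=\mathbb E[h\mid\xi_{N(A)}]$.

**Lemma 7.1.** *Let $\mathcal A$ contain each concept independently with probability at most $\rho\le1$, independently of $\xi$. For $\eta>0$ and an integer $L\ge1$, there is $C=C(\alpha,\Delta,\eta,L)$ with the following property. For every function $h(\xi)$ with $|h|\le1$, there is a deterministic set $H$ of at most $C$ concepts such that*

$$
\Pr\big(|h_{\mathcal A}-h_{\mathcal A\cap H}|>\eta\big)\le C\rho^L .
$$

*Proof.* Put $d=\Delta^2L$ and

$$
I_x=\sum_{|S|\le d,\ S\cap N_x\ne\emptyset}\|h^S\|_2^2 .
$$

Then $\sum_xI_x\le\Delta d$. Let $H=\{x:I_x\ge\tau\}$ and $H'=\{x:I_x\ge\sqrt\rho\}$, where $\tau$ is defined by $2^{2L\Delta}\alpha^{-d/2}\sqrt\tau=\eta/3$. In particular $|H|\le\Delta d/\tau$.

The difference $h_{\mathcal A}-h_{\mathcal A\cap H}$ is the sum of $h^S$ over sets $S\subseteq N(\mathcal A)$ with $S\not\subseteq N(\mathcal A\cap H)$. We split it into three parts.

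*Sets with $|S|>d$.* We can greedily choose $L$ elements of $S$, no two of which lie in a common $N_x$. They belong to $N(\mathcal A)$ independently, each with probability at most $\Delta\rho$. By orthogonality, this part has second moment at most $(\Delta\rho)^L$. Its absolute value therefore exceeds $\eta/3$ with probability at most $C\rho^L$.

*Sets with $|S|\le d$ and $S\subseteq N(\mathcal A\cap H')$.* Since $|H'|\le\Delta d/\sqrt\rho$,

$$
\Pr(|\mathcal A\cap H'|\ge2L)\le(\Delta d)^{2L}\rho^L .
$$

Outside this event there are at most $2^{2L\Delta}$ such sets. Each meets $N_x$ for some $x\notin H$, so $\|h^S\|_\infty\le\alpha^{-d/2}\|h^S\|_2\le\alpha^{-d/2}\sqrt\tau$. This part is then at most $\eta/3$ in absolute value.

*The remaining sets.* Call their sum $g$. Given $\mathcal A$, it has degree at most $d$ and satisfies $\|g\|_2^2\le W$, where $W=\sum_{x\in\mathcal A\setminus H'}I_x$. The variable $W/\sqrt\rho$ is a sum of independent variables in $[0,1]$, with total mean at most $\Delta d$. Hence $\mathbb Ee^{W/\sqrt\rho}\le e^{2\Delta d}$, and so $\mathbb EW^{2L}\le C\rho^L$. Hypercontractivity, applied conditionally on $\mathcal A$, gives $\mathbb Eg^{4L}\le C\rho^L$. Markov's inequality finishes the proof. ∎

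### Step 3. Constructing negative images

Fix a model and a small $\eta>0$ with $\eta\le\min(\pi_a,1-\pi_a)$ for all $a$. From now on, the constants $c,C$ and those in $O(\eta)$ do not depend on $\eta$. The $o(\cdot)$ terms may.

Generate $T$ in two stages. First put each $x$ in a set $\mathcal A$ with probability $p_x/\eta\le\rho:=p/(\alpha\eta)$, independently of everything else. Then let each $x\in\mathcal A$ enter $T$ with probability $\eta z_x/\pi_x$. This gives the required law.

Consider the $2D$ functions

$$
h_{j,\sigma}(\xi)=\Pr(\sigma U_j>0\mid\xi),\qquad\sigma\in\{-1,1\}.
$$

Apply Lemma 7.1 with $L>r+1+1/\gamma$, obtaining sets $H_{j,\sigma}$. Let $\mathcal B$ be the event that at least one of these approximations fails. Since $D\le p^{-r-1-1/\gamma}$ for large $n$, we have $\Pr(\mathcal B)=o(1)$.

Call $x\in\mathcal A$ *frozen* if either of the following holds:

- it is related to another member of $\mathcal A$;
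- it lies in some $H_{j,\sigma}$ with $|\mathcal A\cap H_{j,\sigma}|>r$.

The other members of $\mathcal A$ are *free*. This classification depends only on $\mathcal A$. Each concept is related to at most $\Delta^4$ concepts, and the sets $H_{j,\sigma}$ have bounded size. Therefore

$$
\mathbb E\,\#\{\text{frozen concepts}\}=O_\eta(np^2+Dp^{r+1})=o(k). \tag{6}
$$

Let $\mathcal G$ be generated by $\mathcal A$, $T$, $\epsilon_{\rm T}$ and the blocks $\xi_{N_x}$ of the frozen concepts. Let $P$ be the prior law of $(\xi,\epsilon_{\rm I})$. For $\vartheta\in[0,1]^n$, define a $\mathcal G$-dependent law $Q^\vartheta$ as follows.

- Frozen blocks keep their values.
- Independently for each free $x$, set $z_x=1$ with probability $\vartheta_x$ if $x\in T$, and with probability $(\pi_x-\eta\vartheta_x)/(1-\eta)$ otherwise. Then draw $\xi_{N_x}$ from its prior conditioned on $z_x$.
- Draw all remaining variables independently from their priors.

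Free blocks are disjoint from each other and from the frozen blocks, so this is well defined. It has three properties.

**(P1)** By Bayes' rule, $Q^{\mathbf 1}$ is the conditional law of the positive image given $\mathcal G$.

**(P2)** For deterministic $\vartheta$, the average of $Q^\vartheta$ given $\mathcal A$ is $P$. Indeed, free concepts enter $T$ with probability $\eta$, independently of each other and of the frozen blocks. The two probabilities in the definition then average to $\pi_x$.

**(P3)** For all $\vartheta$,

$$
\mathrm{KL}(Q^\vartheta\|P)\le\sum_{x\in T}\mathrm{kl}(\vartheta_x,\pi_x)+Z,\qquad \mathbb EZ=O(\eta)k+o(k),
$$

where $Z$ does not depend on $\vartheta$. Each frozen concept costs at most $\Delta\log(1/\alpha)$. Each unmentioned free concept costs $O(\eta^2)$, because its probability moves by at most $2\eta$. The bound follows from (6) and $\mathbb E|\mathcal A|=k/\eta$.

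We use only a deterministic family $\mathcal N$ of vectors $\vartheta$, of size bounded in terms of $\eta$. It contains $\mathbf 1$, an $\eta$-net of $\Theta$ viewed as vectors constant on each type, and one more vector specified in Step 6. By (P2), the variable $\zeta=\sum_{\vartheta\in\mathcal N}Q^\vartheta(\mathcal B)$ has expectation $o(1)$.

For a coordinate with $V_j\ne0$, take $\sigma=\operatorname{sign}V_j$. Let $A_j$ be the set of free, mentioned concepts in $H_{j,\sigma}$. By the definition of freezing, $|A_j|\le r$. For $y\in\{0,1\}^{A_j}$, let $u_j(y)$ be the prior expectation of $h_{j,\sigma}$ conditioned on $z_{A_j}=y$ and on the blocks of the frozen concepts in $H_{j,\sigma}$. Write $\vartheta^y=\prod_{x\in A_j}\vartheta_x^{y_x}(1-\vartheta_x)^{1-y_x}$.

For all such $j$ and all $\vartheta\in\mathcal N$,

$$
Q^\vartheta(V_jU_j>0)=\sum_y\vartheta^yu_j(y)+O(\eta+\zeta). \tag{7}
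$$

To see this, write $h=h_{j,\sigma}$ and $H=H_{j,\sigma}$. The left side equals $\mathbb E_{Q^\vartheta}h_{\mathcal A}$. Replacing $h_{\mathcal A}$ by $h_{\mathcal A\cap H}$ costs at most $\eta+\zeta$. The latter function involves at most $r$ free blocks. Giving the unmentioned ones their prior laws costs at most $2r\eta$, and leaves the sum in (7).

If $|A_j|=r$, then $\mathcal A\cap H=A_j$, so $u_j(y)=P(\sigma U_j>0\mid z_{A_j}=y)$. Define the *defect*

$$
e_j=\begin{cases}1-u_j(\mathbf 1)+\sum_{y\ne\mathbf 1}u_j(y),&|A_j|=r,\\ 1,&|A_j|<r.\end{cases}
$$

In the first case $e_j\ge P(\{\sigma U_j>0\}\triangle\{z_{A_j}=\mathbf 1\})$. In both cases $e_j\ge\mathrm{err}_j$.

### Step 4. Bounding the contrastive terms

For a function $\psi$ of the image with $|\psi|\le\beta$, let $J[\psi]$ be $J_{\rm T}$ computed with the score $\beta\,\mathrm{sim}-\psi$. Then $J_{\rm T}=J[0]$. For $\psi(\mathbf i)=\log\mathbb E_{\mathbf t'}e^{\beta\,\mathrm{sim}(\mathbf i,\mathbf t')}$, Jensen's inequality gives

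$$
\mathbb E_{\mathbf t}\log\mathbb E_{\mathbf i'}e^{\beta\,\mathrm{sim}(\mathbf i',\mathbf t)-\psi(\mathbf i')}\le0,
$$

so $J_{\rm I}\le J[\psi]$. It suffices to bound $J[\psi]$.

The contribution of $\psi$ is negligible. For fixed $\vartheta$, (P2) and the Efron–Stein decomposition give

$$
\mathbb E\big|\mathbb E_{Q^\vartheta}\psi-\mathbb E\psi\big|\le\mathbb E|\psi_{\mathcal A}-\mathbb E\psi|\le\beta\sqrt{\Delta\rho}=o(k),
$$

because each nonempty set lies in $N(\mathcal A)$ with probability at most $\Delta\rho$. Sum this over $\mathcal N$. The variational inequality and (P1) then give, for any $\mathcal G$-measurable choice of $\vartheta\in\mathcal N$,

$$
J[\psi]\le\mathbb E\big[\mathrm{KL}(Q^\vartheta\|P)+\beta\Gamma\big]+o(k),\qquad
\Gamma=\mathbb E_{Q^{\mathbf 1}}\mathrm{sim}-\mathbb E_{Q^\vartheta}\mathrm{sim}. \tag{8}
$$

Define weights $w_j=m_jV_j^2$ in the real problem, and $w_j=m_j|V_j|/\sqrt{\|m\|_1}$ in the binary problem. They are zero if $m=0$, and they sum to at most one. Put the missing weight on a dummy index $0$, with $A_0=\emptyset$, $u_0=0$ and $e_0=1$. Sums below omit indices of weight zero.

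For each $j$, list the types in $A_j$ and pad the list to length $r$ with type $1$. Call the result $\mathbf a_j$, and let $\nu$ be its distribution under the weights $w_j$. For $\theta\in\Theta$, put

$$
t_j=\prod_{l=1}^r\theta_{a_{j,l}},\qquad t=\sum_jw_jt_j=t_\nu(\theta).
$$

Let $Y=\sum_{j\ge1}w_j\mathbf 1[V_jU_j>0]$. In the real problem, Cauchy–Schwarz and concavity of the square root give, for every image,

$$
\mathrm{sim}\le\sqrt Y\le\frac{1+Y}2,\qquad
-\mathrm{sim}\le\sqrt{1-Y}\le\sqrt{1-t}-\frac{Y-t}{2\sqrt{1-t}} .
$$

In the binary problem, $\mathrm{sim}=2Y-\sum_{j\ge1}w_j$. Consequently

$$
\Gamma\le G(t)-c_0\big[1-\mathbb E_{Q^{\mathbf 1}}Y+\kappa(\mathbb E_{Q^\vartheta}Y-t)\big], \tag{9}
$$

where $(c_0,\kappa)=(\frac12,(1-t)^{-1/2})$ in the real problem and $(c_0,\kappa)=(2,1)$ in the binary problem.

Take $\vartheta=\theta$ in the net. By (7), the bracket in (9) is, up to $O(\eta+\zeta)$, the $w$-average of

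$$
(1-\kappa t_j)\big(1-u_j(\mathbf 1)\big)+\kappa(\theta^{\mathbf 1}-t_j)\,u_j(\mathbf 1)+\kappa\sum_{y\ne\mathbf 1}\theta^yu_j(y). \tag{10}
$$

Step 1 makes $1-\kappa t_j$ uniformly positive. In the real problem $\kappa t_j\le0.61/\sqrt{0.39}<0.98$, and in the binary problem $\kappa t_j\le\bar\theta$. Every $\theta^y$ is also bounded below.

If $|A_j|=r$, then $\theta^{\mathbf 1}=t_j$, and (10) is at least $ce_j$. If $|A_j|<r$, then $\theta^{\mathbf 1}-t_j\ge(\min_a\pi_a)^r(1-\bar\theta)$, and (10) is again at least $ce_j$. Hence

$$
\Gamma\le G(t_\nu(\theta))-c\sum_jw_je_j+O(\eta+\zeta). \tag{11}
$$

The number of mentioned concepts of type $a$ has mean $\omega_ak+o(k)$ and variance $O(k)$. The sum in (P3) is therefore $kR(\theta)$, up to an error of expectation $o(k)$ that is uniform over $\theta$. Choose $\theta$ to minimize $F_\nu$ over the net, so that $F_\nu(\theta)\le\Psi_r+O(\eta)$. With $\bar e=\mathbb E\sum_jw_je_j$, equations (8) and (11) give

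$$
\max(J_{\rm I},J_{\rm T})/k\le\Psi_r-c\bar e+O(\eta)+o(1). \tag{12}
$$

### Step 5. Attaining the bound

This step also applies when $q=1$ and $b\ge b_r$. Fix a maximizer $\nu$ in (3). Let $K\to\infty$ slowly enough that $Kk\ll Dp^r$ and $\lambda K\to0$.

*The image encoder.* Reserve one coordinate with constant value $1$. Give $\lfloor(D-1)/q^r\rfloor$ coordinates to each $\mathbf a$ in the support of $\nu$. Label each with an independent, uniformly random tuple of concepts of types $\mathbf a$.

If the entries of a label are pairwise unrelated, set $U_j=1$ when all are present and $U_j=-M$ otherwise. Here $M=D$ in the real problem and $M=1$ in the binary problem. All other coordinates equal $1$.

*The mask.* Let $T^\circ$ contain the members of $T$ that are unrelated to all its other members, and let $T_a^\circ$ be its type-$a$ part. Since $\mathbb E|T\setminus T^\circ|=O(np^2)$, we have $|T_a^\circ|=\omega_ak+o(k)$ with probability $1-o(1)$.

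Call a label *usable* if its entries are distinct members of $T^\circ$. Given such a $T$, each label is usable with probability at least $cp^r$. By Chernoff's inequality, with probability $1-o(1)$ every $\mathbf a$ has at least $\lceil\nu(\mathbf a)Kk\rceil$ usable labels. The mask selects the first that many. Conditionally on which labels are usable, the selected labels are independent and uniform among the usable tuples of their types.

For $S\subseteq T^\circ$, put $\theta_a(S)=|S\cap T_a^\circ|/|T_a^\circ|$. Let $t(S)$ be the fraction of selected labels contained in $S$. Its mean is $t_\nu(\theta(S))+o(1)$, uniformly in $S$. By Hoeffding's inequality, it deviates from its mean by more than $K^{-1/4}$ with probability at most $2e^{-2\sqrt Kk}$. There are at most $4^k$ sets $S$.

We can therefore fix the labels so that, with probability $1-o(1)$, the caption is *regular*: it has the stated type counts, it has enough usable labels, and

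$$
\max_{S\subseteq T^\circ}|t(S)-t_\nu(\theta(S))|=o(1). \tag{13}
$$

For a regular caption, take $V=m/\|m\|_2$. For any other caption, select only the reserved coordinate and take $V=-m$, so that $\mathrm{sim}=-1$. In both cases the mask is the support of $V$.

*The loss.* A positive pair with a regular caption has similarity $1$. Now fix a regular caption and an independent image. Let $S$ be the set of concepts of $T^\circ$ present in that image, and let $t=t(S)$. Then

$$
\mathrm{sim}=\frac{t-M(1-t)}{\sqrt{t+M^2(1-t)}}=1-G(t)+o(1)
$$

uniformly. In the real case this uses that either $t=1$ or $1-t\ge1/D$.

The concepts in $T^\circ$ are independent. Each value $\theta$ of $\theta(S)$ therefore has probability at most $e^{-kR(\theta)+o(k)}$, and there are at most $(2k+1)^q$ values. By (13), compactness and lower semicontinuity of $G$,

$$
R(\theta(S))+bG(t(S))\ge\Psi_r-o(1)
$$

uniformly in $S$. Thus

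$$
\mathbb E_{\mathbf i'}e^{\beta\,\mathrm{sim}(\mathbf i',\mathbf t)}\le e^{\beta-k\Psi_r+o(k)} .
$$

This also holds for irregular captions, since $\Psi_r\le2b$. Jensen's inequality now gives

$$
\min(J_{\rm I},J_{\rm T})\ge\beta\,\mathbb E\,\mathrm{sim}(\mathbf i,\mathbf t)-\log\mathbb Ee^{\beta\,\mathrm{sim}(\mathbf i',\mathbf t)}\ge k\Psi_r-o(k).
$$

The sparsity term is $O(\lambda Kk)=o(k)$. Hence

$$
\inf\mathcal L\le-2k\Psi_r+o(k). \tag{14}
$$

If $q=r=1$, we may instead use each concept once as a label, ignoring one concept to make room for the reserved coordinate. Selecting all labels in $T^\circ$ gives $t(S)=\theta(S)$. This proves (14) for every $D\ge n$.

### Step 6. Conclusions

**Optimal value.** Combine (12) and (14), and let $\eta\to0$ after $n\to\infty$. This gives the optimal value in all cases except Theorem 4.3(a) with $b\ge b_r$.

In that case $\Psi_r=\log(1/\pi)$. The variational inequality bounds $J_{\rm I}$ and $J_{\rm T}$ by the mutual information $I(\mathbf i;\mathbf t)$. Mentions are conditionally independent given $z$, and each depends only on its own concept, so

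$$
I(\mathbf i;\mathbf t)\le\sum_xI\big(z_x;\mathbf 1[x\in T]\big)=k\log\tfrac1\pi+O(np^2).
$$

This matches (14).

**Stability.** Equations (12) and (14) give

$$
\bar e\le C\varepsilon+O(\eta)+o(1). \tag{15}
$$

In the real problem, $\mathcal E_r\le\bar e$ because $\mathrm{err}_j\le e_j$. In the binary problem, Cauchy–Schwarz gives

$$
\sum_jm_jV_j^2(1-\mathrm{err}_j)\ge\Big(\sum_{j\ge1}w_j(1-\mathrm{err}_j)\Big)^2,
$$

so $\mathcal E_r\le2\bar e$. Since $\mathcal E_r$ does not depend on $\eta$, we obtain $\mathcal E_r\le C\varepsilon+o(1)$.

**Preservation.** Let $r=1$, and view $\theta^*$ from (5) as a vector indexed by concepts. Let $\mathcal X$ be the set of concepts with $\pi_x<\theta_x^*$ that are not $\delta$-identified. This set is determined by the model. The extra vector in $\mathcal N$ has $\vartheta_x=\pi_x$ on $\mathcal X$ and $\vartheta_x=\theta_x^*$ elsewhere.

Repeat Step 4 with this $\vartheta$ and with $\theta=\theta^*$. Compared with $\vartheta=\theta^*$, the expected sum in (P3) decreases by

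$$
\sum_{x\in\mathcal X}p_x\,\mathrm{kl}(\theta_x^*,\pi_x)\ge ck|\mathcal X|/n .
$$

The sum in (7) changes only when $A_j=\{x\}$ with $x\in\mathcal X$, and then by at most one. Every such $j$ has $e_j>\delta$, so the total weight of these indices is at most $\delta^{-1}\sum_jw_je_j$. Using (5), (8) and (9), we obtain

$$
\max(J_{\rm I},J_{\rm T})/k\le\Psi_1-c|\mathcal X|/n+C\bar e/\delta+O(\eta)+o(1).
$$

Combine this with (14) and (15), and let $\eta\to0$. The result is $|\mathcal X|/n\le C\varepsilon/\delta+o(1)$.

This completes Theorem 4.3(b). For the last assertion of Theorem 5.1, apply Step 5 with $\nu^*$, which is supported on the types with $\pi_a<\pi^*$.

**Failure of identification.** Let $E$ be an event determined by boundedly many pairwise unrelated concepts, and depending nontrivially on at least two of them. For any concept $x$, one of those two has a block disjoint from $N_x$. Resampling that block preserves $z_x$ and changes $\mathbf 1_E$ with probability at least $c$. Hence both $\mathbf 1_E$ and $1-\mathbf 1_E$ disagree with $z_x$ with probability at least $c/2$. Constant predictors have error at least $\pi$. So no function of $\mathbf 1_E$ predicts any concept with error below a fixed $\delta_0>0$.

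For $r\ge2$, each coordinate constructed in Step 5 is constant or is a function of such an indicator. This proves Theorem 4.3(c) in that case.

For $r=1$ and $b>b_1$, choose a nonempty set $B$ of pairwise unrelated concepts, of fixed size, such that $b\sqrt{1-2^{-|B|}}\ge b_1$. Ignore the boundedly many concepts related to members of $B$. For every other concept $x$ and every $y\in\{0,1\}^B$, define

$$
U_{x,y}=\begin{cases}1,&z_x=1\text{ or }z_B=y,\\-D,&\text{otherwise.}\end{cases}
$$

This uses $O(n)$ coordinates, and the remaining ones are constant. A regular caption selects all $(x,y)$ with $x\in T^\circ$. The rest of the model is as in Step 5.

Suppose a fraction $\theta$ of those concepts is present in a negative image. The fraction $t$ of selected coordinates that are positive then satisfies $1-t=(1-2^{-|B|})(1-\theta)$. Thus $bG(t)\ge b_1G(\theta)$, and

$$
\mathrm{kl}(\theta,\pi)+bG(t)\ge\log(1/\pi).
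$$

The calculation in Step 5 gives $\varepsilon\to0$. Each nonconstant coordinate is a function of an indicator of the kind considered above. This completes Theorem 4.3(c).

**Proof of Corollary 5.2.** Choose $D'\le D$ with $n\ll D'\ll k/\mu$. Step 5, with $r=1$ and width $D'$, gives penalized loss $-2k\Psi_1+o(k)$.

Since $J_{\rm I},J_{\rm T}\le2\beta$, every model with $\varepsilon\to0$ has $O(k/\mu)\ll kp^{-2}$ live coordinates. Steps 3 and 4 need only the live coordinates and this upper bound on their number. The stability and preservation arguments therefore apply unchanged. ∎
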